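# A SHORT CONVERGENCE PROOF FOR SELF-ADAPTIVE SPLIT EQUALITY ALGORITHMS WITH DEMICONTRACTIVE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Zhao proved that a parallel, a cyclic and two mixed self-adaptive algorithms converge weakly to a solution of the multiple-set split equality common fixed-point problem. They assume that a solution exists, that the operators are demicontractive and satisfy the demiclosedness condition, and that the parameters stay in suitable ranges. We obtain all four theorems from one short, self-contained argument. A single quantity bounds both the residuals and the lengths of the steps, and one expansion of the squared norm shows that it tends to zero. The argument also allows a wider range of weights.

**Keywords.** Split equality problem; Common fixed point; Demicontractive operator; Self-adaptive stepsize; Weak convergence.

**2020 Mathematics Subject Classification.** 47H09, 47H10, 47J25.

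## 1. INTRODUCTION

All spaces below are real Hilbert spaces. We write $I$ for the identity, $A^*$ for the adjoint of a bounded linear operator $A$, and $F(T)$ for the set of fixed points of an operator $T$.

The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$, where $C$ and $Q$ are closed convex sets. Byrne [2] treated it by the projection iteration
$$x_{k+1}=P_C\big(x_k-\gamma A^*(I-P_Q)Ax_k\big),\qquad 0<\gamma<2/\|A\|^2,$$
and López et al. [3] found a stepsize that can be computed without $\|A\|$. Censor and Segal [4] replaced $C$ and $Q$ by fixed-point sets, and Moudafi [5] allowed the operators to be demicontractive.

In the split equality version, due to Moudafi [6], two bounded linear operators $A:H_1\to H_3$ and $B:H_2\to H_3$ are given, and one seeks $x\in F(U)$ and $y\in F(T)$ with $Ax=By$. Moudafi and Al-Shemas [7] studied the iteration
$$\begin{cases}x_{k+1}=U(x_k-\gamma_kA^*(Ax_k-By_k)),\\ y_{k+1}=T(y_k+\gamma_kB^*(Ax_k-By_k)).\end{cases}$$
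Variants with self-adaptive stepsizes appear in [8, 9]. For finite families $U_i:H_1\to H_1$ and $T_j:H_2\to H_2$, one arrives at the multiple-set split equality common fixed-point problem (MSECFP):
$$\text{find } x\in\bigcap_{i=1}^pF(U_i),\quad y\in\bigcap_{j=1}^rF(T_j)\quad\text{with } Ax=By.\tag{1.1}$$

The main theorem of Su and Zhao [10, Theorem 3.3] gives weak convergence of a parallel self-adaptive algorithm for (1.1). It assumes solvability, demicontractivity, demiclosedness and bounds on the parameters, and is restated in Corollary 3.4. Their proof first derives a descent inequality involving the residuals. Further estimates, with a case distinction for the stepsize, then show that the steps tend to zero. The cyclic and mixed algorithms are handled by repeating the argument with another lemma.

A more systematic approach to such results is the calculus of strongly quasi-nonexpansive operators of Cegielski, Reich and Zalas [11, 12]. Cegielski [13, Example 2.14] uses it to reprove the theorem of [5]. In that approach descent is measured by the length of the step. The individual constraints are then recovered through theorems showing that demiclosedness survives Landweber transforms, convex combinations and products.

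Both approaches thus have a second stage, which leads from residuals to steps or back. The purpose of this paper is to remove that stage. We use a weighted sum $E_k$ of squared residuals. When the decrease of the squared distance to a solution is expanded, the linear terms contribute at least $E_k$, while the squared steps cost at most $\theta E_k$ with $\theta<1$. Hence $E_k\to0$, and the residuals and the steps vanish together. The weights may be zero in this computation, so it serves all four algorithms.

The ingredients are known, and our contribution is the shorter argument assembled from them. The product-space formulation is standard; see [14, 15]. The inner-product form of demicontractivity goes back to Măruşter [16]. The weighted estimate for a convex combination, with the sum in (H2) below, occurs in [13, Theorem 3.3 and Corollary 3.4]. Condition (H3) is an intermittent control in the manner of Bauschke and Borwein [17]. The overall scheme is the usual Fejér monotonicity argument, also used in [10], and its last step is Opial's [18].

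Section 2 fixes the definitions. Section 3 contains the proof and its parallel and cyclic cases. The mixed algorithms are treated in Section 4, and Section 5 illustrates the condition on the weights.

## 2. PRELIMINARIES

The solution set of (1.1) is called $\Gamma$. The symbols $\to$ and $\rightharpoonup$ stand for norm and weak convergence.

**Definition 2.1.** Let $\beta\in(0,1)$. An operator $T:H\to H$ is

(i) *$\beta$-demicontractive* if $F(T)\neq\emptyset$ and $\|Tu-q\|^2\le\|u-q\|^2+\beta\|u-Tu\|^2$ whenever $u\in H$ and $q\in F(T)$;

(ii) *$\beta$-strictly pseudocontractive* if $\|Tu-Tv\|^2\le\|u-v\|^2+\beta\|(u-Tu)-(v-Tv)\|^2$ whenever $u,v\in H$.

**Definition 2.2.** The operator $I-T$ is *demiclosed at $0$* if $u_n\rightharpoonup u$ and $u_n-Tu_n\to0$ together imply $Tu=u$.

Expanding $\|(u-q)-(u-v)\|^2$ gives
$$\|u-q\|^2-\|v-q\|^2=2\langle u-v,u-q\rangle-\|u-v\|^2.\tag{2.1}$$
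With $v=Tu$, this turns the inequality in Definition 2.1(i) into
$$2\langle u-Tu,u-q\rangle\ge(1-\beta)\|u-Tu\|^2.\tag{2.2}$$

On $H_1\times H_2$, with $\|(x,y)\|^2=\|x\|^2+\|y\|^2$, define the bounded linear operator $G(x,y)=Ax-By$. Its adjoint is $G^*v=(A^*v,-B^*v)$.

## 3. THE PARALLEL AND CYCLIC ALGORITHMS

We make the same assumption on the problem as [10].

**(H0)** Each $U_i$ is $\beta_i$-demicontractive, each $T_j$ is $\mu_j$-demicontractive, all $I-U_i$ and $I-T_j$ are demiclosed at $0$, and $\Gamma\ne\emptyset$.

**Algorithm 3.1** ([10, Algorithm 3.1]). Choose nonnegative weights with $\sum_{i=0}^p\alpha_k^i=\sum_{j=0}^r\sigma_k^j=1$. Starting from any $(x_0,y_0)\in H_1\times H_2$, set
$$\begin{cases}
s_k=x_k-\gamma_kA^*(Ax_k-By_k), & x_{k+1}=\alpha_k^0s_k+\sum_{i=1}^p\alpha_k^iU_is_k,\\[2pt]
t_k=y_k+\gamma_kB^*(Ax_k-By_k), & y_{k+1}=\sigma_k^0t_k+\sum_{j=1}^r\sigma_k^jT_jt_k.
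\end{cases}\tag{3.1}$$
If $Ax_k=By_k$, the stepsize $\gamma_k$ is a fixed number $\gamma>0$. Otherwise
$$\gamma_k=\frac{\rho_k\|Ax_k-By_k\|^2}{\|A^*(Ax_k-By_k)\|^2+\|B^*(Ax_k-By_k)\|^2}.\tag{3.2}$$

**Remark 3.2.** Put $z_k=(x_k,y_k)$ and $w_k=(s_k,t_k)$. The denominator in (3.2) is $\|G^*Gz_k\|^2$. It is nonzero when $Gz_k\ne0$, because $\|Gz_k\|^2=\langle G^*Gz_k,z_k\rangle$. So the algorithm is well defined, and for every $k$,
$$z_k-w_k=\gamma_kG^*Gz_k,\qquad \gamma_k\|G^*Gz_k\|^2=\rho_k\|Gz_k\|^2.\tag{3.3}$$

**Theorem 3.3.** *Suppose that* (H0) *and the following conditions hold.*

**(H1)** $0<\liminf_k\rho_k\le\limsup_k\rho_k<2$.

**(H2)** $\displaystyle\limsup_k\sum_{i=1}^p\frac{\alpha_k^i}{1-\beta_i}<1$ *and* $\displaystyle\limsup_k\sum_{j=1}^r\frac{\sigma_k^j}{1-\mu_j}<1$.

**(H3)** *There are $\varepsilon>0$ and an integer $M\ge1$ such that, for all large $k$,*
$$\max_{k\le n<k+M}\alpha_n^i\ge\varepsilon\quad(1\le i\le p),\qquad \max_{k\le n<k+M}\sigma_n^j\ge\varepsilon\quad(1\le j\le r).$$

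*Then the iterates $(x_k,y_k)$ of Algorithm 3.1 converge weakly to a point of $\Gamma$, and*
$$\|Ax_k-By_k\|\to0,\qquad\|x_{k+1}-x_k\|\to0,\qquad\|y_{k+1}-y_k\|\to0.$$

*Proof.* After dropping finitely many iterations and decreasing $\varepsilon$, we may assume that $\rho_k\ge\varepsilon$ for all $k$, and that one number $\theta<1$ bounds $\rho_k/2$ and both sums in (H2). In particular $\gamma_k>0$. Let $E_k=e_k+a_k+b_k$, where
$$e_k=2\gamma_k\|Gz_k\|^2,\quad a_k=\sum_{i=1}^p(1-\beta_i)\alpha_k^i\|s_k-U_is_k\|^2,\quad b_k=\sum_{j=1}^r(1-\mu_j)\sigma_k^j\|t_k-T_jt_k\|^2.$$

First we show that $E_k\to0$. For any $z=(x,y)\in\Gamma$,
$$\begin{aligned}
2\langle z_k-w_k,\,z_k-z\rangle&=e_k, &\qquad \|z_k-w_k\|^2&\le\theta e_k,\\
2\langle s_k-x_{k+1},\,s_k-x\rangle&\ge a_k, & \|s_k-x_{k+1}\|^2&\le\theta a_k,\\
2\langle t_k-y_{k+1},\,t_k-y\rangle&\ge b_k, & \|t_k-y_{k+1}\|^2&\le\theta b_k.
\end{aligned}\tag{3.4}$$
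The first row follows from (3.3), since $Gz=0$ and $\|z_k-w_k\|^2=\rho_ke_k/2$. For the second row, write $s_k-x_{k+1}=\sum_{i=1}^p\alpha_k^i(s_k-U_is_k)$. The left inequality is then a weighted sum of instances of (2.2), and the right one follows from the Cauchy–Schwarz inequality:
$$\Big(\sum_{i=1}^p\alpha_k^i\|s_k-U_is_k\|\Big)^2\le\Big(\sum_{i=1}^p\frac{\alpha_k^i}{1-\beta_i}\Big)a_k.$$
The third row is the second with $T_j$ in place of $U_i$. Applying (2.1) to each row and adding, we get
$$\|z_k-z\|^2-\|z_{k+1}-z\|^2\ge(1-\theta)E_k.\tag{3.5}$$
Hence $\|z_k-z\|$ converges for every $z\in\Gamma$, the sequence $\{z_k\}$ is bounded, and $E_k\to0$.

The right column of (3.4) now says that $z_k-w_k\to0$ and $w_k-z_{k+1}\to0$, so $z_{k+1}-z_k\to0$. By (3.3), also
$$\varepsilon\|Gz_k\|^2\le\gamma_k\|G^*Gz_k\|^2\le\|G\|^2E_k\to0.$$
This proves the three norm limits.

Next we show that every weak cluster point lies in $\Gamma$. Let $z_{k_m}\rightharpoonup(x,y)$. Since $Gz_k\to0$, we have $Ax=By$. Fix $i$, and use (H3) to choose $n_m\in[k_m,k_m+M)$ with $\alpha_{n_m}^i\ge\varepsilon$ for large $m$. Since $x_{k+1}-x_k\to0$ and $s_k-x_k\to0$, we have $s_{n_m}\rightharpoonup x$. Moreover,
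$$\varepsilon(1-\beta_i)\|s_{n_m}-U_is_{n_m}\|^2\le E_{n_m}\to0.$$
Demiclosedness gives $U_ix=x$. In the same way $T_jy=y$ for each $j$, so $(x,y)\in\Gamma$.

Finally, let $z$ and $z'$ be weak cluster points. Both lie in $\Gamma$, so $\|z_k-z\|^2-\|z_k-z'\|^2$ converges, and therefore so does $\langle z_k,z-z'\rangle$. Taking its limit along the two subsequences gives $\langle z,z-z'\rangle=\langle z',z-z'\rangle$, that is, $z=z'$. The bounded sequence $\{z_k\}$ thus has exactly one weak cluster point, and converges weakly to it. □

The theorems of [10] correspond to particular weights. Put $\beta=\max_i\beta_i$ and $\mu=\max_j\mu_j$.

**Corollary 3.4** ([10, Theorem 3.3]). *Assume* (H0), (H1) *and*

**(P1)** $\liminf_k\alpha_k^0>\beta$ *and* $\liminf_k\alpha_k^i>0$ *for* $1\le i\le p$;

**(P2)** $\liminf_k\sigma_k^0>\mu$ *and* $\liminf_k\sigma_k^j>0$ *for* $1\le j\le r$.

*Then all conclusions of Theorem 3.3 hold for Algorithm 3.1.*

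*Proof.* Condition (H3) holds with $M=1$. Condition (H2) follows from
$$\sum_{i=1}^p\frac{\alpha_k^i}{1-\beta_i}\le\frac{1-\alpha_k^0}{1-\beta},\qquad\sum_{j=1}^r\frac{\sigma_k^j}{1-\mu_j}\le\frac{1-\sigma_k^0}{1-\mu}.\tag{3.6}$$
□

We turn to the cyclic method.

**Algorithm 3.5** ([10, Algorithm 3.4]). Let $\alpha_k,\sigma_k\in[0,1]$, $i(k)=(k\bmod p)+1$ and $j(k)=(k\bmod r)+1$. Compute $s_k$ and $t_k$ as in Algorithm 3.1, and set
$$x_{k+1}=(1-\alpha_k)s_k+\alpha_kU_{i(k)}s_k,\qquad y_{k+1}=(1-\sigma_k)t_k+\sigma_kT_{j(k)}t_k.\tag{3.7}$$

**Corollary 3.6** ([10, Theorem 3.5]). *Assume* (H0), (H1) *and*

**(C1)** $0<\liminf_k\alpha_k\le\limsup_k\alpha_k<1-\beta$;

**(C2)** $0<\liminf_k\sigma_k\le\limsup_k\sigma_k<1-\mu$.

*Then all conclusions of Theorem 3.3 hold for Algorithm 3.5.*

*Proof.* In (3.1), take $\alpha_k^0=1-\alpha_k$, $\alpha_k^{i(k)}=\alpha_k$, $\sigma_k^0=1-\sigma_k$, $\sigma_k^{j(k)}=\sigma_k$, and all other weights zero. Then (3.6) gives (H2), and (H3) holds with $M=\max\{p,r\}$. □

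**Remark 3.7.** The saving comes from using the right column of (3.4) twice: it gives the descent inequality, and it then shows that the steps vanish. Together with (3.3), this makes the case distinction and the quotient estimates of [10, (3.13)–(3.15), (3.18)–(3.21)] unnecessary. The identity for convex combinations and the relaxation lemma [10, Lemmas 2.5 and 2.6] are not used. Since demiclosedness is applied only to the given operators, none of the preservation theorems of [11, 12, 13] is needed either.

## 4. THE MIXED ALGORITHMS

Conditions (H2) and (H3) can be checked for the two families of weights separately. The two kinds of update may therefore be combined freely.

**Algorithm 4.1** ([10, Algorithms 4.1 and 4.3]). Compute $s_k$ and $t_k$ as in Algorithm 3.1, and use one of the following rules throughout:

(a) take $x_{k+1}$ from (3.1) and $y_{k+1}$ from (3.7);

(b) take $x_{k+1}$ from (3.7) and $y_{k+1}$ from (3.1).

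**Corollary 4.2** ([10, Theorems 4.2 and 4.4]). *Assume* (H0) *and* (H1). *All conclusions of Theorem 3.3 hold for rule* (a) *under* (P1) *and* (C2), *and for rule* (b) *under* (C1) *and* (P2).

*Proof.* Write the cyclic update with the weights of Corollary 3.6. Again (3.6) gives (H2), and (H3) holds with $M=\max\{p,r\}$. □

The last result contains [10, Corollaries 4.6 and 4.7]. We include the standard demiclosedness argument.

**Corollary 4.3.** *In Theorem 3.3 and Corollaries 3.4, 3.6 and 4.2,* (H0) *may be replaced by the assumption that each $U_i$ is $\beta_i$-strictly pseudocontractive, each $T_j$ is $\mu_j$-strictly pseudocontractive, and $\Gamma\neq\emptyset$.*

*Proof.* Let $T$ be $\kappa$-strictly pseudocontractive with a fixed point. Taking $v\in F(T)$ in Definition 2.1(ii) shows that $T$ is $\kappa$-demicontractive. With $S=I-T$, the same definition reads
$$2\langle Su-Sv,u-v\rangle\ge(1-\kappa)\|Su-Sv\|^2.$$
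Put $u=u_n$, where $u_n\rightharpoonup v$ and $Su_n\to0$. The left side tends to $0$ and the right side to $(1-\kappa)\|Sv\|^2$. Hence $Sv=0$, and (H0) holds. □

## 5. EXAMPLES

The first example shows that the strict inequality in (H2) cannot be weakened to $\le$.

**Example 5.1.** Let $H_1=H_2=H_3=\mathbb R$, $A=0$, $B=I$, $T_j=I$ and
$$U_ix=x-\frac{2x}{1-\beta_i}.$$
Then $U_i$ satisfies (2.2) with constant $\beta_i$ and with equality, $\Gamma=\{(0,0)\}$, and (H0) holds. Take $\rho_k=1$, small positive constant weights $\sigma^1,\dots,\sigma^r$, and positive constant weights $\alpha^1,\dots,\alpha^p$. Algorithm 3.1 gives
$$x_{k+1}=\Big(1-2\sum_{i=1}^p\frac{\alpha^i}{1-\beta_i}\Big)x_k.$$
For $x_0\ne0$, this sequence converges exactly when the sum is less than $1$.

The second example shows that Theorem 3.3 covers weights that Corollary 3.4 does not.

**Example 5.2.** In [10, Examples 5.1 and 5.2], the parallel algorithm is run with $\rho_k=1.95$ and $\alpha_k^0=\alpha_k^1=\alpha_k^2=\frac13$, while $\beta_1=\frac13$. Thus (P1) fails.

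The operators in those examples are continuous maps of Euclidean spaces that fix the origin. Each is either demicontractive with a stated constant or nonexpansive, so (H0) holds. Assign the constant $\frac14$ to the nonexpansive ones. The first sum in (H2) is then $\frac12+\frac49=\frac{17}{18}$. In the first example, $\sigma_k^1=\sigma_k^2=\frac13$ and the second sum is $\frac89$. In the second example, $\sigma_k^1=\sigma_k^2=\frac14$ and $\mu_1=\frac12$, and the second sum is $\frac56$. Condition (H3) holds with $M=1$. Theorem 3.3 therefore proves that the parallel algorithm converges in both experiments.

## REFERENCES

Result numbers in [13] refer to the arXiv version.

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221-239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441-453.

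[3] G. López, V. Martín-Márquez, F. Wang, H.K. Xu, Solving the split feasibility problem without prior knowledge of matrix norms, Inverse Probl. 28 (2012), Article ID 085004.

[4] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009), 587-600.

[5] A. Moudafi, The split common fixed point problem for demicontractive mappings, Inverse Probl. 26 (2010), Article ID 055007.

[6] A. Moudafi, Alternating CQ-algorithms for convex feasibility and split fixed-point problems, J. Nonlinear Convex Anal. 15 (2014), 809-818.

[7] A. Moudafi, E. Al-Shemas, Simultaneous iterative methods for split equality problems and application, Trans. Math. Program. Appl. 1 (2013), 1-11.

[8] J. Zhao, Solving split equality fixed-point problem of quasi-nonexpansive mappings without prior knowledge of operators norms, Optimization 64 (2015), 2619-2630.

[9] J. Zhao, H. Zong, Solving the multiple-set split equality common fixed-point problem of firmly quasi-nonexpansive operators, J. Inequal. Appl. 2018 (2018).

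[10] H. Su, J. Zhao, Self-adaptive iterative algorithms for solving multiple-set split equality common fixed-point problems of demicontractive operators, J. Nonlinear Funct. Anal. 2018 (2018), Article ID 47.

[11] A. Cegielski, S. Reich, R. Zalas, Regular sequences of quasi-nonexpansive operators and their applications, SIAM J. Optim. 28 (2018), 1508-1532; arXiv:1710.00534.

[12] A. Cegielski, S. Reich, R. Zalas, Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators, Optimization 69 (2020), 605-636; arXiv:1812.07450.

[13] A. Cegielski, Strict pseudocontractions and demicontractions, their properties and applications, arXiv:2307.07337 (2023).

[14] L.Y. Shi, R. Chen, Y. Wu, Strong convergence of iterative algorithms for the split equality problem, J. Inequal. Appl. 2014 (2014), Article ID 478.

[15] H.K. Xu, A. Cegielski, The Landweber operator approach to the split equality problem, SIAM J. Optim. 31 (2021), 626-652.

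[16] Ş. Măruşter, The solution by iteration of nonlinear equations in Hilbert spaces, Proc. Amer. Math. Soc. 63 (1977), 69-73.

[17] H.H. Bauschke, J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996), 367-426.

[18] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967), 591-597.
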